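# On the identifiability of M/EEG source patterns when every observation has its own mixing matrix

Claude

*Autonomous unpublished manuscript*

**Abstract.** Spatial patterns link a decoder of magneto- and electroencephalography (M/EEG) covariance matrices to the underlying brain sources. Their known guarantees need a mixing matrix that many observations share. Biomarker studies violate this requirement, because each subject contributes one covariance matrix, one target value and a different head. Here, the mixing matrix is redrawn for every observation from an unknown distribution, and the sources may outnumber the channels. For a nonparametric class of source powers and almost every weight vector, we prove that the data determine the number of encoding sources, their weights, and the entire population distribution of each source's pattern. One time sample per observation suffices. Complex zeros of the target's moment generating function isolate single sources. They yield an estimator of each pattern's normalized second moment with error $O(N^{-1/2})$ at every level of pattern noise. In contrast, Riemannian tangent space patterns are inconsistent under strong Gaussian pattern noise, and even the optimal least squares decoder can be identical for populations with entirely different patterns.

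## I. Introduction

Each M/EEG channel records a superposition of sources, with coefficients set by the anatomy of the head and the position of the sensors [1]. When a target signal depends on the sources' powers, it can be predicted from covariance matrices by source power co-modulation (SPOC) [2] or by regression in the Riemannian tangent space [3], [4]. Kobler et al. [5], building on [6], converted tangent space weights into source patterns. Related spatial filters were derived in [7].

The argument of [5] assumes one mixing matrix for all observations. Observation-dependent patterns were treated in [3]–[5] as a model violation and examined empirically. The tangent space patterns appeared robust to it [5]. For biomarker development, this violation is the normal situation, and it raises a basic question. If no mixing matrix is ever seen twice, do the data determine the patterns at all?

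Later work lets the mixing matrix vary in more restricted ways. Alignment methods give each domain its own invertible matrix and estimate the alignment from many covariance matrices per domain [8]–[10]. Recent identifiability theorems cover matrices that differ by column scalings [11], fixed views with paired samples [12], and one fixed overcomplete matrix [13]. Random coefficient regression does allow new coefficients for every observation, but its regressors are observed [14], [15]. In our problem the regressors are the latent source powers. Their number and distribution are unknown, and only one noisy linear combination of their logarithms is measured.

In this work, we show that the distribution of each pattern is nevertheless identifiable, and that it cannot in general be read from a decoder. To our knowledge, this is the first such result for unrestricted observation-specific patterns. Three ingredients have precedents. Exponential weights are used in source separation [16]. Zeros of a source's characteristic function annihilate that source in the analysis of overcomplete independent component analysis in [17]. Matching zeros and applying Hadamard's factorization is a method of blind deconvolution [18].

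Section II introduces the model, recalls the tangent space patterns and presents the estimator. Section III states and discusses the results. The appendix contains the proofs.

## II. Materials and Methods

### A. Generative model

The $N$ observations are independent and identically distributed, so we usually omit their index $i$. With $P$ channels and $Q$ encoding sources, an observation has the channel covariance matrix and target

$$
\Gamma=B+\sum_{j=1}^Q p_j\,a_ja_j^T,\qquad y=b^T\log p+b_0+\varepsilon . \tag{1}
$$

Here $p_j>0$ is the power of source $j$ and $a_j\in\mathbb R^P$ is its pattern. The matrix $B\succeq0$ is the covariance of all other activity, including sensor noise. The weights $b_j$ are nonzero, and $\varepsilon\sim\mathcal N(0,\sigma^2)$ with $\sigma\ge0$. No relation between $P$ and $Q$ is assumed.

We observe $y$ and $C=T^{-1}\sum_{t=1}^Tx(t)x(t)^T$. Given all latent variables, the samples $x(t)$ are independent with law $\mathcal N(0,\Gamma)$. The length $T\ge1$ is known, and $T=\infty$ means $C=\Gamma$.

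Unlike in [5], the *forward model* $(a_1,\dots,a_Q,B)$ is random. Its components may depend on each other in any way.

**(A1)** The forward model, $p$ and $\varepsilon$ are mutually independent, and $\mathbb E\operatorname{tr}B<\infty$. The *pattern matrices* $M_j=\mathbb E\{a_ja_j^T\}$ are finite, nonzero and pairwise non-proportional.

**(A2)** $\log p=\xi+g$, where $\xi_1,\dots,\xi_Q,g$ are independent. Each $\xi_j$ is bounded and has infinite support, and $g\sim\mathcal N(0,\Sigma)$ with $\Sigma\succeq0$.

The laws of the $\xi_j$ are unknown, as are $Q,b,b_0,\sigma$ and $\Sigma$. The choice $\Sigma=0$ gives independent powers. Other choices let the powers correlate across subjects. To identify whole distributions we also use a tail condition.

**(A3)** All moments of $\operatorname{tr}B$ are finite, and $\mathbb E\,e^{c\|a_j\|}<\infty$ for some $c>0$ and all $j$.

The order of the sources, the sign of $a_j$, and a constant factor exchanged between $p_j$ and $a_ja_j^T$ cannot be observed.

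The pattern noise simulated in [3], [5] is the special case

$$
a_j=\bar a_j+\alpha n_j,\qquad n_j\sim\mathcal N(0,I)\ \text{independent}. \tag{2}
$$

Then $M_j=\bar a_j\bar a_j^T+\alpha^2I$, whose leading eigenvector is the reference pattern $\bar a_j$.

### B. Riemannian tangent space regression model

Let $\bar C$ be the geometric mean of the covariance matrices, and let $V=\log(\bar C^{-1/2}C\bar C^{-1/2})$. Ridge regression of $y$ on $V$ gives a prediction $\hat y$. The patterns of [5] are $\hat a_j=\bar C^{1/2}u_j$, where the $u_j$ form an orthonormal eigenbasis of $\operatorname{Cov}(V,\hat y)/\operatorname{Var}(\hat y)$.

We need two properties of the population version of this method. First,

$$
\hat a_j^T\bar C^{-1}\hat a_k=0\qquad(j\ne k). \tag{3}
$$

Second, it depends on the data only through the law of $C$ and the optimal decoder $\mathbb E\{y\mid C\}$. The SPOC lambda algorithm used in [5] has both properties, with $\mathbb EC$ in place of $\bar C$.

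### C. M/EEG channel space patterns

For $z\in\mathbb C$, define the observable entire functions

$$
F(z)=\mathbb E\{e^{zy}\},\qquad G(z)=\mathbb E\{e^{zy}C\}.
$$

Put $\Phi_j(z)=\mathbb E\,e^{z\xi_j}$ and $\Psi_j(z)=\Phi_j(b_jz)$. For $s\in\mathbb C^Q$, put $\Lambda(s)=e^{s^T\Sigma s/2}\prod_j\Phi_j(s_j)$. For a multi-index $m\in\mathbb N_0^Q$, write $p^m=\prod_jp_j^{m_j}$ and $|m|=\sum_jm_j$. Independence gives

$$
\mathbb E\{p^me^{zy}\}=e^{b_0z+\sigma^2z^2/2}\,\Lambda(zb+m), \tag{4}
$$

$$
G(z)=F(z)\,\mathbb EB+\sum_j\mathbb E\{p_je^{zy}\}\,M_j . \tag{5}
$$

**Lemma 1.** *Assume (A1) and (A2). Every $\Psi_j$ has a zero, and $F$ has the same zeros as $\prod_j\Psi_j$, with multiplicities. If $\Psi_j(\zeta)=0$, then*

$$
G(\zeta)=\gamma M_j,\qquad\gamma=\mathbb E\{p_je^{\zeta y}\}. \tag{6}
$$

*Moreover, $\gamma\neq0$ if and only if $\Phi_j(b_j\zeta+1)\ne0$ and $\Psi_k(\zeta)\ne0$ for all $k\ne j$.*

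Thus the weight $e^{\zeta y}$ removes the background and all sources but one, whatever the law of the forward model. We call a model *separated* if

- **(S1)** no $\Phi_j$ has two zeros whose difference is exactly $1$, and
- **(S2)** no two of the $\Psi_j$ have a common zero.

In a separated model, $\gamma\ne0$ at every zero of $F$.

Both conditions are generic. Replacing $\xi_j$ by $\tau\xi_j$ divides the zeros of $\Phi_j$ by $\tau$. Hence, for any law of $\xi_j$, (S1) fails for at most countably many scales $\tau$. Condition (S2) fails only if some $b_j/b_k$ is the ratio of a zero of $\Phi_j$ to a zero of $\Phi_k$. This confines $b$ to countably many hyperplanes.

For example, let the $\xi_j$ be uniform on $[-1,1]$. The model is separated when the ratios $b_j/b_k$, $j\neq k$, are irrational, and $\zeta=\mathrm i\pi/b_j$ then isolates source $j$.

The zeros can be estimated from the targets alone, which leads to the following procedure.

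> **Algorithm 1: Channel space patterns under random mixing**
>
> **Input:** pairs $(C_i,y_i)_{i=1,\dots,N}$ and a bounded region of $\mathbb C$.
>
> 1. Find the zeros of $F_N(z)=N^{-1}\sum_ie^{zy_i}$ in the region.
> 2. For each zero $\hat\zeta$, compute $G_N(\hat\zeta)=N^{-1}\sum_ie^{\hat\zeta y_i}C_i$.
> 3. Set $\hat M=\operatorname{Re}\big(G_N(\hat\zeta)/\operatorname{tr}G_N(\hat\zeta)\big)$.
>
> **Output:** each $\hat M$ and its leading eigenvector.

A multiple zero of $F$ can split into a cluster of zeros of $F_N$. In that case $\hat\zeta$ is taken to be the centroid of the cluster.

## III. Results and Discussion

The first result uses only the law of $y$ and the regression of $C$ on $y$. Tildes denote the quantities of a competing model. The competitor may have any number of sources and need not be separated.

**Theorem 1.** *Let two models satisfy (A1) and (A2), and let the first be separated. Suppose that they have the same law of $y$ and the same $\mathbb E\{C\mid y\}$. Then $\tilde Q=Q$. After relabeling, $\tilde M_j$ is a positive multiple of $M_j$, and $\tilde b_j\tilde\xi_j$ has the law of $b_j\xi_j$ up to a shift.*

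The main result recovers the weights and the full distribution of every pattern. We write $\overset d=$ for equality in law.

**Theorem 2.** *Fix a law of $p$ that satisfies (A2) and (S1), with $\Sigma=0$ or $\Sigma\succ0$. There is a Lebesgue null set $\mathcal Z\subset\mathbb R^Q$, depending only on this law, with the following property.*

*Take any $b\notin\mathcal Z$, any $P,T,b_0,\sigma$, and any law of the forward model that satisfies (A1) and (A3). If $\Sigma\succ0$, assume also that no $M_j$ is a nonnegative combination of the others. Let a second model satisfy (A1)–(A3) and produce the same law of $(C,y)$. Then $\tilde Q=Q$ and, after relabeling, there are constants $c_j>0$ such that*

$$
\tilde b_j=b_j,\qquad\tilde p_j\overset d=c_jp_j,\qquad\tilde a_j\tilde a_j^T\overset d=c_j^{-1}a_ja_j^T\qquad(j=1,\dots,Q).
$$

The set $\mathcal Z$ is a countable union of algebraic hypersurfaces, and it is the same for all laws of the forward model. The patterns need not be close to a reference, unimodal, or independent of the background. For instance, if a source has two topographies in two unlabeled subpopulations, then both topographies and their prevalences are identified. This holds even for $T=1$, when each subject supplies one vector and one number.

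The main obstacle is that the $k$th moments of $C$ mix the $k$th moments of $a_ja_j^T$ with cross moments of all other sources and of the background. Their coefficients are the functions (4) with $|m|\le k$, and these are in general linearly dependent. Lemma 3 in the appendix shows that the coefficient of a pure power $p_j^k$ can still be separated from the rest.

The pattern matrices can be estimated at the parametric rate.

**Theorem 3.** *Let a separated model satisfy (A1) and (A2), with*

$$
v^2=\mathbb E\Big(\operatorname{tr}B+\sum_k\|a_k\|^2\Big)^2<\infty,
$$

*and put $\kappa_j=v/\operatorname{tr}M_j$. Let $\Psi_j(\zeta)=0$, and let $U$ be a closed disc centered at $\zeta$ that contains no other zero of $F$. Let $\hat\zeta$ be the centroid of the zeros of $F_N$ in $U$, counted with multiplicity.*

*There is a constant $K$, depending only on $U$ and the law of $(p,y)$, such that the following holds for $0<\eta<1$ and $N\ge K\kappa_j^2/\eta$. With probability at least $1-\eta$, the matrix $\hat M$ is defined and*

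$$
\Big\|\hat M-\frac{M_j}{\operatorname{tr}M_j}\Big\|_F\le\frac{K\kappa_j}{\sqrt{\eta N}} .
$$

The bound is uniform in $T$. The number of channels and the law of the forward model enter only through $\kappa_j$.

Consider (2) with pairwise non-collinear $\bar a_j$, and let $\hat a$ be the leading eigenvector of $\hat M$. The matrix $M_j/\operatorname{tr}M_j$ has the eigengap $\|\bar a_j\|^2/\operatorname{tr}M_j$. On the event of Theorem 3, the Davis–Kahan inequality therefore bounds the pattern distance used in [5]:

$$
1-\frac{|\hat a^T\bar a_j|}{\|\hat a\|\,\|\bar a_j\|}\le\frac{4K^2v^2}{\|\bar a_j\|^4\,\eta N}.
$$

So Algorithm 1 is consistent at every noise level $\alpha$. The simulations in [5] had a single encoding source. With several sources, the established methods fail in the same noise model.

**Proposition 1.** *Assume (A1), (A2) and (2), with $P=Q\ge2$, $B=0$, $T=\infty$ and $\bar a_1^T\bar a_2\ne0$. For all sufficiently large $\alpha$, the population tangent space patterns cannot include multiples of both $\bar a_1$ and $\bar a_2$. The same holds for SPOC.*

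One might hope to repair this with a better decoder or a better way of interpreting it. For general forward models, that is impossible.

**Proposition 2.** *For $P=Q=3$ there is a family of separated models satisfying (A1)–(A3), indexed by the unit vectors $w\in\mathbb R^3$, with the following properties. The weights, the law of $p$, the law of $y$, the law of $C$ and the decoder $\mathbb E\{y\mid C\}$ do not depend on $w$. The largest eigenvalue of $M_1$ is simple and has the eigenvector $w$.*

Consequently, no explanation computed from a population least squares decoder and its input distribution carries information about $w$. This covers tangent space patterns, SPOC, the transformation of [6], and saliency maps of the optimal nonlinear decoder. Algorithm 1 recovers $w$ because it uses nonlinear functions of the target.

Theorem 2 cannot be strengthened in two natural ways.

**Proposition 3.** *(a) The exceptional set $\mathcal Z$ cannot be omitted. (b) For $P\ge2$ and $Q=1$, two different compactly supported laws of $(a_1a_1^T,B)$ can produce the same law of $(C,y)$, for every law of $p$ and every weight.*

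Thus the marginal law of each pattern is identified, while the joint law of the forward model need not be. Part (b) is a rank-one analogue of Masten's result for regressions with common regressors [15].

Exactly log-normal powers ($\xi=0$) lie outside (A2), because $F$ then has no zeros. Their patterns are identified by a simpler argument. With $\delta=\Sigma b$, equation (5) becomes

$$
G(z)/F(z)=\mathbb EB+\sum_je^{\Sigma_{jj}/2}e^{\delta_jz}M_j .
$$

Consider the log-normal models that satisfy (A1) and (A3) and whose $\delta_j$ are linearly independent over the rationals. For $\Sigma\succ0$, the last condition holds for almost every $b$. Within this class, the display determines $Q$ and $\delta$ up to order. The functions $e^{z\,m^T\delta}$ are linearly independent, so Step 3 of the proof of Theorem 2 determines the law of each $a_ja_j^T$.

The results have limitations. They concern continuous targets, and (A1) excludes anatomy that changes with the target. Theorem 2 is an identification statement and gives no rate for estimating a whole distribution. The constant in Theorem 3 can be very large when there are many sources or strong target noise, since both can make $\gamma$ small. We have not evaluated Algorithm 1 on recorded data.

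## IV. Conclusion

A shared mixing matrix is not needed to identify the sources that encode a target. Under the stated conditions, one covariance matrix and one target value per subject determine the number of sources, their weights, and how each pattern is distributed across the population. The normalized second moments of the patterns can be estimated at rate $N^{-1/2}$ under any level of pattern noise. This information can be absent from the optimal decoder, so interpreting population-level M/EEG models in general requires more of the joint distribution than prediction does.

## Appendix

### A. Number of sources and pattern matrices

*Proof of Lemma 1.* Since $\xi_j$ is bounded, $\Psi_j$ is entire of exponential type. If it had no zero, Hadamard's factorization would give $\Psi_j(z)=e^{cz}$, and $\xi_j$ would be constant.

By (4), $F$ is a zero-free function times $\prod_l\Psi_l$. Likewise, $\mathbb E\{p_ke^{zy}\}$ is a zero-free function times

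$$
\Phi_k(b_kz+1)\prod_{l\ne k}\Psi_l(z).
$$

At a zero of $\Psi_j$, only the term of source $j$ remains in (5). The display also gives the criterion for $\gamma\ne0$. ∎

*Proof of Theorem 1.* The two models have the same $F$ and $G$. Let $\Psi_j(\zeta)=0$. By separation, $G(\zeta)$ is a nonzero multiple of $M_j$.

Now apply Lemma 1 to the competitor. At least one $\tilde\Psi_l$ vanishes at $\zeta$. If two did, we would have $G(\zeta)=0$. Hence exactly one does, and $\tilde M_l$ is proportional to $M_j$. Taking traces shows that the factor is positive.

By (A1), the index $l$ depends only on $j$, and the map $j\mapsto l$ is injective. It is surjective because every $\tilde\Psi_l$ has a zero, which is a zero of $F$. Thus $\tilde Q=Q$, and we relabel so that $l=j$.

In both models, each zero of $F$ belongs to exactly one factor. Therefore $\Psi_j$ and $\tilde\Psi_j$ have the same zeros with the same multiplicities. Both equal $1$ at the origin and are positive on $\mathbb R$. Hadamard's factorization gives $\tilde\Psi_j(z)=e^{cz}\Psi_j(z)$ with $c$ real, which is the asserted shift. ∎

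### B. Two auxiliary lemmas

**Lemma 2.** *Let $u$ be a bounded real random variable and $f$ a continuous function. If*

$$
R(z)=\mathbb E\{f(u)e^{zu}\}/\mathbb E\{e^{zu}\}
$$

*extends to an entire function, then $f(u)$ is almost surely constant.*

*Proof.* We use Krein's theorem [19, Ch. 6], rotated by a right angle. It concerns a nonzero entire function $R$ that is a quotient of bounded holomorphic functions in each of the half-planes $\operatorname{Re}z>0$ and $\operatorname{Re}z<0$. Such a function has exponential type, and its type equals

$$
\max_\pm\ \limsup_{x\to+\infty}x^{-1}\log|R(\pm x)|.
$$

Let $|u|\le c$. Multiplying the numerator and denominator by $e^{\mp cz}$ shows that our $R$ is such a quotient. It is bounded on the real axis, where it is a weighted mean of $f(u)$. Hence $R$ vanishes identically or has type zero.

By the Phragmén–Lindelöf principle, an entire function of exponential type zero that is bounded on a line is constant. So $\mathbb E\{(f(u)-R(0))e^{zu}\}=0$ for all $z$. Uniqueness of the Laplace transform gives $f(u)=R(0)$ almost surely. ∎

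Let $e_j$ denote the $j$th coordinate vector.

**Lemma 3.** *Assume (A2) with $\Sigma=0$ or $\Sigma\succ0$, and fix $j$. For every $k\ge1$, with at most one exception, there is a nonzero real polynomial $W_{j,k}$ with the following property. If $W_{j,k}(b)\ne0$, then $z\mapsto\Lambda(zb+ke_j)$ is not a linear combination of the functions $z\mapsto\Lambda(zb+m)$ with $|m|\le k$ and $m\ne ke_j$.*

*Proof.* Take $j=1$.

*Step 1: reduction to one identity.* Expand $\Lambda(s+m)=\sum_{n\ge0}\Lambda_{m,n}(s)$, where $\Lambda_{m,n}$ is a homogeneous real polynomial of degree $n$. Consider the matrix over the field $\mathbb R(s)$ whose columns are $(\Lambda_{m,n})_{n\ge0}$ for $|m|\le k$. Call $k$ *bad* if the column $ke_1$ lies in the span of the other columns.

Suppose that $k$ is not bad, and let the other columns have rank $\ell$. The full matrix has a nonzero minor $W_{1,k}$ of size $\ell+1$. At a point $s=b$ where this minor does not vanish, the full matrix has rank $\ell+1$, while the other columns have rank at most $\ell$. The evaluated columns are the Taylor coefficients of the functions $z\mapsto\Lambda(zb+m)$. This proves the assertion for such $k$.

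It remains to show that at most one $k$ is bad. For a bad $k$, clearing denominators gives polynomials $c_m$ with $c_{ke_1}\ne0$ and $\sum_mc_m\Lambda_{m,n}=0$ for all $n$. For fixed $n$, all $\Lambda_{m,n}$ have the same degree. We may therefore replace the $c_m$ by their homogeneous parts of one degree $n_0$, chosen so that $c_{ke_1}$ stays nonzero. Summing over $n$ gives

$$
\sum_{|m|\le k}c_m(s)\,\Lambda(s+m)=0\qquad(s\in\mathbb C^Q). \tag{A.1}
$$

For real $x$, the ratio $\Phi_l(x+m_l)/\Phi_l(x)$ is a weighted mean of $e^{m_l\xi_l}$. It thus lies between two positive constants that do not depend on $x$. We use this in both of the following cases.

*Step 2: the case $\Sigma\succ0$.* The set of $\beta\in\mathbb R^Q$ with $(\Sigma\beta)_1>0$ and $(\Sigma\beta)_1>(\Sigma\beta)_l$ for all $l\ge2$ is open and nonempty. Choose $\beta$ in it with $c_{ke_1}(\beta)\ne0$.

Put $s=\lambda\beta$ in (A.1) and divide by $\lambda^{n_0}\Lambda(\lambda\beta)$. The term $m$ becomes $c_m(\beta)e^{\lambda m^T\Sigma\beta}$ times a factor bounded away from $0$ and $\infty$. As $\lambda\to+\infty$, the term $m=ke_1$ dominates all others. This is a contradiction, so no $k$ is bad.

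*Step 3: the case $\Sigma=0$ gives differential equations.* Let $k$ be bad. Choose $\beta=(\beta_2,\dots,\beta_Q)\in\mathbb R^{Q-1}$ such that $\pi(x)=c_{ke_1}(x,\beta)$ is a nonzero polynomial. For $\lambda\ge1$, put $s=(s_1,\lambda\beta)$ in (A.1) and divide by $\lambda^{n_0}\prod_{l\ge2}\Phi_l(\lambda\beta_l)$. We obtain

$$
\sum_{r=0}^k\pi_{r,\lambda}(s_1/\lambda)\,\Phi_1(s_1+r)=0, \tag{A.2}
$$

where

$$
\pi_{r,\lambda}(x)=\sum_{m:\,m_1=r}c_m(x,\beta)\prod_{l\ge2}\frac{\Phi_l(\lambda\beta_l+m_l)}{\Phi_l(\lambda\beta_l)}=\sum_{n=0}^{n_0}t_{r,n}(\lambda)\,x^n .
$$

The coefficients $t_{r,n}(\lambda)$ are bounded uniformly in $\lambda$. Moreover, $\pi_{k,\lambda}=\pi$ for every $\lambda$, because $m_1=k$ forces $m=ke_1$.

Let $\mu$ be the law of $\xi_1$, viewed as a compactly supported distribution in a variable $u$. Write $q=e^u$ and $\partial=d/du=q\,d/dq$. The transform $\int e^{su}(\cdot)$ maps $(-\partial)^n(q^r\mu)$ to $s^n\Phi_1(s+r)$. Since $\partial\circ q^r=q^r(\partial+r)$, equation (A.2) says that

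$$
L_{k,\lambda}\,\mu=0,\qquad L_{k,\lambda}=\sum_{r=0}^k\sum_{n=0}^{n_0}t_{r,n}(\lambda)\,(-\lambda)^{-n}q^r(\partial+r)^n . \tag{A.3}
$$

*Step 4: a common right factor.* Fix one bad $k$. The operator $L_{k,1}$ is nonzero because its $q^k$ term is nonzero. Its leading coefficient is a nonzero polynomial in $e^u$ and has finitely many real zeros. The support of $\mu$ is infinite, so it contains a point where this coefficient does not vanish. Near that point, $\mu$ solves a nonsingular linear differential equation with analytic coefficients. It therefore agrees there with an analytic function $f\not\equiv0$.

The operators in $\mathbb C(q)[\partial]$ that annihilate $f$ form a nonzero proper left ideal. By Euclidean division, this ideal is generated by one operator $L$ of positive order. It contains the operators (A.3) for *every* bad $k$ and every $\lambda\ge1$.

Let $\mathbb K=\bigcup_{d\ge1}\mathbb C((q^{-1/d}))$ be the field of formal Puiseux series at $q=\infty$. The formal factorization theorem states that every operator of positive order in $\mathbb K[\partial]$ has a right factor $\partial-\omega$ with $\omega\in\mathbb K$ [20, Ch. 3]. Applied to $L$, it gives one series $\omega$ such that all operators (A.3) are left multiples of $\partial-\omega$.

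The remainder $R_{r,n}\in\mathbb K$ of $(\partial+r)^n$ on right division by $\partial-\omega$ satisfies

$$
R_{r,0}=1,\qquad R_{r,n+1}=\partial R_{r,n}+(\omega+r)R_{r,n}.
$$

These series do not depend on $\lambda$. For every bad $k$ and all $\lambda\ge1$, we have

$$
\sum_{r=0}^k\sum_{n=0}^{n_0}t_{r,n}(\lambda)\,(-\lambda)^{-n}q^rR_{r,n}=0 . \tag{A.4}
$$

*Step 5: comparison of coefficients.* Suppose first that $\omega$ has the leading term $\rho q^\nu$ with $\rho\ne0$ and $\nu>0$. The derivation $\partial$ does not raise exponents, so $R_{r,n}$ has the leading term $\rho^nq^{n\nu}$.

Let $\pi$ have degree $n_1$ and leading coefficient $c\neq0$. Consider the coefficient of $q^{k+n_1\nu}$ in (A.4). Among the terms with $n\le n_1$, only $(r,n)=(k,n_1)$ reaches this exponent. It contributes $c(-\rho/\lambda)^{n_1}$. The terms with $n>n_1$ contribute $O(\lambda^{-n_1-1})$. The total is nonzero for large $\lambda$, a contradiction.

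Hence $\omega$ contains no positive power of $q$. Let $\rho$ now denote its constant term. Then $R_{r,n}$ equals $(\rho+r)^n$ plus negative powers of $q$. The coefficient of $q^k$ in (A.4) gives

$$
\pi\big(-(\rho+k)/\lambda\big)=0\qquad\text{for all }\lambda\ge1 .
$$

A nonzero polynomial has finitely many roots, so $k=-\rho$. Since $\omega$ is common to all bad $k$, at most one $k$ is bad. ∎

### C. Weights and pattern distributions

*Proof of Theorem 2.* Write $\delta=\Sigma b$ and $d_j=1/b_j$. Let $\mathcal Z$ be the union of

- the hyperplanes $b_j=0$ and those on which (S2) fails,
- the hyperplanes $\delta_j=\delta_l$ for $j\ne l$, if $\Sigma\succ0$, and
- the zero sets of the polynomials $W_{j,k}$ of Lemma 3.

This is a null set. For $b\notin\mathcal Z$ the model is separated, so Theorem 1 applies.

We may shift each $\tilde\xi_j$ by a constant if we compensate in $\tilde a_j$ and $\tilde b_0$. This accounts for the constants $c_j$ in the statement. We choose the shifts so that $\tilde\Psi_j=\Psi_j$, and write $\tilde M_j=\tau_jM_j$ with $\tau_j>0$.

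*Step 1: sources with $\tilde\delta_j=\delta_j$.* By (4) and (5),

$$
\frac{G(z)}{F(z)}=\mathbb EB+\sum_jh_j(z)M_j,\qquad h_j(z)=e^{\Sigma_{jj}/2+\delta_jz}\,\frac{\Psi_j(z+d_j)}{\Psi_j(z)} .
$$

The same formula holds for the competitor. With $D_j=h_j-\tau_j\tilde h_j$, we get

$$
\sum_jD_j(z)M_j=\mathbb E\tilde B-\mathbb EB . \tag{A.5}
$$

The poles of $D_j$ can lie only at zeros of $\Psi_j$. By (S2), all other $D_l$ are holomorphic there. The trace of (A.5) then shows that every $D_j$ is entire.

Suppose that $\tilde\delta_j=\delta_j$. Then $e^{-\delta_jz}D_j(z)$ is the quotient of Lemma 2, with $u=b_j\xi_j$ and

$$
f(u)=e^{\Sigma_{jj}/2}e^{d_ju}-\tau_je^{\tilde\Sigma_{jj}/2}e^{\tilde d_ju}.
$$

So $f$ is constant on the support of $u$. This support has an accumulation point, so $f$ is constant on $\mathbb R$. Both $d_j$ and $\tilde d_j$ are nonzero, which forces $\tilde d_j=d_j$ and $f=0$. Thus

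$$
\tilde\delta_j=\delta_j\quad\Longrightarrow\quad\tilde b_j=b_j\ \text{ and }\ D_j=0 . \tag{A.6}
$$

*Step 2: every source has $\tilde\delta_j=\delta_j$.* Suppose that $J=\{j:\tilde\delta_j\ne\delta_j\}$ is nonempty. By (A.6), only indices in $J$ contribute to (A.5). Among the numbers $\delta_j,\tilde\delta_j$ with $j\in J$, let $\theta$ be one of largest modulus. Then $\theta\ne0$.

As the real variable $x$ tends to $\pm\infty$, the ratio $\Psi_j(x+d)/\Psi_j(x)$ tends to $e^{du_j^\pm}>0$. Here $u_j^\pm$ are the endpoints of the support of $b_j\xi_j$. Multiply (A.5) at $z=x$ by $e^{-\theta x}$ and let $\theta x\to+\infty$. We obtain

$$
\sum_{j\in J:\ \delta_j=\theta}\lambda_jM_j=\sum_{j\in J:\ \tilde\delta_j=\theta}\tilde\lambda_jM_j
$$

with positive coefficients. The two index sets are disjoint, and at least one is nonempty. Taking traces shows that both are nonempty.

If $\Sigma=0$, this is impossible, because $\delta=0$ and $\theta\ne0$. If $\Sigma\succ0$, the $\delta_j$ are distinct, so the left side has exactly one term. That $M_j$ is then a positive combination of the others, contrary to the hypothesis.

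Hence $J$ is empty. By (A.6), we have $\tilde\delta=\delta$ and $\tilde b=b$, and therefore $\tilde\Phi_j=\Phi_j$.

*Step 3: higher moments.* The functions

$$
H_m(z)=e^{z\,m^T\delta}\prod_l\frac{\Phi_l(b_lz+m_l)}{\Phi_l(b_lz)}=e^{-m^T\Sigma m/2}\,\frac{\Lambda(zb+m)}{\Lambda(zb)}
$$

are now the same in both models. Fix $w\in\mathbb R^P$. Given the latent variables, $w^TCw$ has the law of $(w^T\Gamma w)\chi^2_T/T$. Its conditional $k$th moment is $\chi_{k,T}(w^T\Gamma w)^k$, with the known constant $\chi_{k,T}=\prod_{r=0}^{k-1}(1+2r/T)$. This includes $T=\infty$.

Expanding (1) and using (4) gives

$$
\frac{\mathbb E\{(w^TCw)^ke^{zy}\}}{\chi_{k,T}\,F(z)}=\sum_{|m|\le k}\frac{k!\,e^{m^T\Sigma m/2}}{(k-|m|)!\,\prod_lm_l!}\;\mathbb E\Big\{(w^TBw)^{k-|m|}\prod_l(w^Ta_l)^{2m_l}\Big\}\,H_m(z).
$$

The left side is common to both models. By Lemma 3, for all large $k$ the function $H_{ke_j}$ is not in the span of the other $H_m$ with $|m|\le k$. Its coefficients in the two expansions must therefore agree. So there is a $k_0$ such that

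$$
e^{k^2\Sigma_{jj}/2}\,\mathbb E(w^Ta_j)^{2k}=e^{k^2\tilde\Sigma_{jj}/2}\,\mathbb E(w^T\tilde a_j)^{2k}\qquad(k\ge k_0,\ w\in\mathbb R^P). \tag{A.7}
$$

Choose $w$ with $w^TM_jw>0$. By Jensen's inequality and (A3), the logarithms of both expectations in (A.7) are $O(k\log k)$ in absolute value. Taking logarithms and dividing by $k^2$ gives $\tilde\Sigma_{jj}=\Sigma_{jj}$. Hence $\tilde p_j\overset d=p_j$, and the exponential factors in (A.7) cancel.

Multiply $a_j$ and $\tilde a_j$ by independent uniform random signs. For an arbitrary $w$, let $\nu$ and $\tilde\nu$ be the resulting laws of $w^Ta_j$ and $w^T\tilde a_j$. By (A.7) and symmetry, the finite measures $x^{2k_0}\nu(dx)$ and $x^{2k_0}\tilde\nu(dx)$ have the same moments. They have exponential moments by (A3), so they are equal.

Thus $\nu=\tilde\nu$ away from the origin, and hence everywhere, since both have mass one. By the Cramér–Wold theorem, the symmetrized vectors have the same law. This gives $\tilde a_j\tilde a_j^T\overset d=a_ja_j^T$. ∎

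### D. Estimation

*Proof of Theorem 3.* The constants $K_1,K_2,\dots$ depend only on $U$ and the law of $(p,y)$. We use the Hilbert norm $\|X\|_+^2=\|X\|_F^2+|\operatorname{tr}X|^2$. We have $\|C\|_+^2\le2(\operatorname{tr}C)^2$. The conditional mean of $(\operatorname{tr}C)^2$ is at most $3(\operatorname{tr}\Gamma)^2$, and

$$
\operatorname{tr}\Gamma\le\max(1,p_1,\dots,p_Q)\Big(\operatorname{tr}B+\sum_k\|a_k\|^2\Big).
$$

By independence, on the disc centered at $\zeta$ with twice the radius of $U$,

$$
\mathbb E|e^{zy}|^2\le K_1,\qquad\mathbb E\|e^{zy}C\|_+^2\le K_1v^2 .
$$

Hence $\mathbb E|F_N-F|^2\le K_1/N$ and $\mathbb E\|G_N-G\|_+^2\le K_1v^2/N$ there. Cauchy's formula on the boundary of the larger disc gives $\sup_U\|G'\|_+\le K_2v$ and $\mathbb E\Delta^2\le K_2/N$, where

$$
\Delta=\sup_U\big(|F_N-F|+|F_N'-F'|+v^{-1}\|G_N-G\|_+\big).
$$

By Markov's inequality, $\Delta\le\sqrt{K_2/(\eta N)}$ with probability at least $1-\eta$. We work on this event. Since $\kappa_j\ge1$, a large enough $K$ makes both $\Delta$ and $\kappa_j\Delta$ as small as needed below.

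Let $\zeta$ have multiplicity $n$. By Rouché's theorem, $F_N$ has exactly $n$ zeros in $U$. The argument principle gives

$$
n(\hat\zeta-\zeta)=\frac1{2\pi\mathrm i}\oint_{\partial U}(z-\zeta)\Big(\frac{F_N'}{F_N}-\frac{F'}F\Big)\,dz ,
$$

so $|\hat\zeta-\zeta|\le K_3\Delta$. By (6), we can write $G_N(\hat\zeta)=\gamma M_j+E$ with $\gamma\ne0$ and $\|E\|_+\le K_4v\Delta$.

For small $\kappa_j\Delta$, this implies $|\operatorname{tr}G_N(\hat\zeta)|\ge|\gamma|\operatorname{tr}M_j/2$. Since $\|M_j\|_F\le\operatorname{tr}M_j$,

$$
\Big\|\frac{G_N(\hat\zeta)}{\operatorname{tr}G_N(\hat\zeta)}-\frac{M_j}{\operatorname{tr}M_j}\Big\|_F=\frac{\|E-(\operatorname{tr}E)M_j/\operatorname{tr}M_j\|_F}{|\operatorname{tr}G_N(\hat\zeta)|}\le\frac{4K_4}{|\gamma|}\,\kappa_j\Delta .
$$

Taking the real part does not increase the error. ∎

### E. Negative results

*Proof of Proposition 1.* Let $\bar A$ and $Z$ have the columns $\bar a_j$ and $n_j$, and put $X_\alpha=Z+\bar A/\alpha$. As $\alpha\to\infty$,

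$$
C/\alpha^2=X_\alpha\operatorname{diag}(p)X_\alpha^T\longrightarrow Z\operatorname{diag}(p)Z^T\quad\text{almost surely}.
$$

The geometric distance from $X\operatorname{diag}(p)X^T$ to $I$ is at most a constant times

$$
\log^+\|X\|+\big|\log|\det X|\big|+\|\log p\| .
$$

This quantity has moments of all orders when $X=Z$. For $\alpha\ge1$, the density of $X_\alpha$ with respect to the law of $Z$ is bounded in $L^2$. By the Cauchy–Schwarz inequality, the distances are bounded in $L^2$ uniformly in $\alpha\ge1$. The convergence above therefore also holds in mean geometric distance.

In a complete, simply connected manifold of nonpositive curvature, the distance between the geometric means of two random points is at most their expected distance [21, Thm. 6.3]. The limiting law is rotation invariant, so its geometric mean is $cI$ with $c>0$. Thus $\bar C/\alpha^2\to cI$, and

$$
\alpha^2\,\bar a_1^T\bar C^{-1}\bar a_2\longrightarrow\bar a_1^T\bar a_2/c\ne0 .
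$$

For large $\alpha$, the pair $\bar a_1,\bar a_2$ therefore violates (3). The same argument applies to SPOC, because $\mathbb EC/\alpha^2\to(\sum_j\mathbb Ep_j)I$. ∎

*Proof of Proposition 2.* Let $B=0$ and $\Sigma=0$, and let the $\xi_j$ be uniform on $[-1,1]$. Choose $b$ with irrational ratios such that the vector $(b_2-b_3,\ b_3-b_1,\ b_1-b_2)$ has distinct entries. Let $r$ be the multiple of this vector with $r_1>0$ and $\max_j|r_j|=1$. Then

$$
\sum_jr_j=0,\qquad\sum_jr_jb_j=0 . \tag{A.8}
$$

Let $(a_1,a_2,a_3)$ be a random orthogonal matrix whose density with respect to Haar measure is

$$
1+\sum_jr_j(w^Ta_j)^2 .
$$

This function is nonnegative because $\sum_j(w^Ta_j)^2=1$. It integrates to one by (A.8).

Write $\mathbb E_0$ for expectation in the model with Haar distributed patterns. That model and its matrix $\Gamma$ are invariant under simultaneous permutations of the patterns and the powers. Let $\psi$ be a bounded measurable function. Then $\mathbb E_0\{\psi(C)(w^Ta_j)^2\}$ does not depend on $j$. Likewise, $\mathbb E_0\{\psi(C)(w^Ta_j)^2\log p_k\}$ takes one value for $j=k$ and one value for $j\ne k$. By (A.8),

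$$
\mathbb E\,\psi(C)=\mathbb E_0\,\psi(C),\qquad\mathbb E\{y\,\psi(C)\}=\mathbb E_0\{y\,\psi(C)\}.
$$

So the law of $C$ and the decoder $\mathbb E\{y\mid C\}$ do not depend on $w$.

The fourth moments of the uniform law on the sphere give $\mathbb E_0\{(w^Ta_j)^2a_ja_j^T\}=(I+2ww^T)/15$. Since $\sum_k(w^Ta_k)^2=1$, symmetry gives $\mathbb E_0\{(w^Ta_k)^2a_ja_j^T\}=(2I-ww^T)/15$ for $k\ne j$. Therefore

$$
M_j=\tfrac13I+\tfrac{r_j}{15}\,(3ww^T-I).
$$

These matrices are distinct and have trace one, so (A1) holds. As $r_1>0$, the largest eigenvalue of $M_1$ is simple, with eigenvector $w$. ∎

*Proof of Proposition 3.* (a) Let $Q=2$ and $b_1=b_2$, and let $p_1,p_2$ be independent with the same law. Exchange $a_1$ and $a_2$ with probability $1/3$, independently of everything else. The law of $(C,y)$ does not change. The pattern matrices become $(2M_1+M_2)/3$ and $(M_1+2M_2)/3$. They satisfy (A1), and neither is proportional to $M_1$ or $M_2$.

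(b) Write $a=a_1$, with coordinates $a^{(l)}$. Let $X_l$ be the derivative with respect to $B$ in the direction $e_la^T+ae_l^T$. The operators $X_1$ and $X_2$ commute. For a smooth function $\psi$ and a fixed $p>0$, the function $f(a,B)=\psi(B+p\,aa^T)$ satisfies $\partial f/\partial a^{(l)}=pX_lf$. It is therefore annihilated by

$$
\mathcal D=X_1\frac{\partial}{\partial a^{(2)}}-X_2\frac{\partial}{\partial a^{(1)}},
$$

an operator that does not depend on $p$.

Let $\varrho$ be the uniform density on a small open ball in $\{a^{(1)}>0,\ B\succ0\}$. The operator $\mathcal D$ is nonzero there. Hence its adjoint satisfies $\mathcal D^*\varphi\ne0$ for some smooth $\varphi$ with compact support in the ball. Since $\mathcal D1=0$, the functions $\varrho\pm c\,\mathcal D^*\varphi$ are two different probability densities for small $c>0$.

The two densities give the same expectation to every $f$ as above. They thus give the same law of $\Gamma$ for each $p$, and the same law of $(C,y)$. The map $(a,B)\mapsto(aa^T,B)$ is injective on the ball, so the two laws of $(aa^T,B)$ differ. ∎
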